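\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\lex}{\operatorname{lex}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\bar}{\overline}
\allowdisplaybreaks

\begin{document}

\title{Learning Polynomial Threshold Functions from Exact Chow Parameters\\ Is NP-hard at Inverse-Ackermann Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
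\maketitle

\begin{abstract}
We study the computational complexity of the degree-$d$ Chow parameters problem: given the Fourier coefficients of degree at most $d$ of an unknown degree-$d$ polynomial threshold function on $n$ bits, find a classifier that agrees with it on all but an $\epsilon$ fraction of the cube. For halfspaces, this can be done in time polynomial in $n$ and quasi-polynomial in $1/\epsilon$. For $d\ge2$, Diakonikolas and Kane gave an algorithm that is polynomial in $n$ but has an Ackermann-type dependence on $1/\epsilon$, and it has remained open whether some algorithm achieves a polynomial or quasi-polynomial dependence. We answer this question in the negative under standard complexity assumptions, even when the coefficients are given exactly and the output may be an arbitrary circuit. Under randomized reductions, it is NP-hard to achieve error $n^{-\gamma}$ for $d=2$ and any $\gamma>0$, error $c\,2^{-\log^*n}$ for $d=3$, and error $c_d\,2^{-\alpha_d(n)}$ for any $d\ge3$, where $\alpha_d$ is the inverse of the $d$-th Ackermann function. Thus, unless $\NP=\RP$, no elementary dependence on $1/\epsilon$ is possible for cubic threshold functions, and no primitive recursive dependence works for all degrees. The proof hides one bit of a satisfying assignment in an exponentially small part of the Chow parameters, and uses a recursive construction of polynomial size to make this bit control an almost constant fraction of the labels.
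\end{abstract}

\section{Introduction}
\label{sec:intro}

Many learning algorithms first compress their data into low-order moments and then fit a model to these moments. For a classifier on the Boolean cube under the uniform distribution, the moments of order at most $d$ are its Fourier coefficients of degree at most $d$, also called its degree-$d$ \emph{Chow parameters}. If the classifier is a polynomial threshold function (PTF) of degree $d$, this compression loses nothing, since no other Boolean function has the same parameters \cite{Chow61,Bruck90}. The \emph{Chow parameters problem} asks us to recover the classifier from these parameters efficiently, up to error $\epsilon$. For $d=1$, it can be solved in time $\poly(n)\cdot(1/\epsilon)^{O(\log^2(1/\epsilon))}$ \cite{DDFS14}. For $d\ge2$, Diakonikolas and Kane \cite{DK19} gave an algorithm whose running time is polynomial in $n$, multiplied by a function of $1/\epsilon$ at level $d+O(1)$ of the Ackermann hierarchy. They expected the quantity governing this function to be quasi-polynomial for every fixed $d$. Whether \emph{any} algorithm has such a dependence on $\epsilon$ has been open; to our knowledge, even time $\poly(n,1/\epsilon)$ had not been ruled out when the parameters are given exactly.

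In this paper, we show that an Ackermann-type dependence is unavoidable unless $\NP=\RP$ (Theorem~\ref{thm:main}; see Table~\ref{tab:summary}). The hardness begins at $d=2$, where error $n^{-\gamma}$ is NP-hard to achieve for every $\gamma>0$. For $d=3$, every constant error can be achieved in polynomial time, and yet error $c\,2^{-\log^*n}$ is NP-hard. Each further degree moves the lower bound up one level of the hierarchy. These results hold for the easiest version of the problem, in which the input is promised to be the exact Chow vector of a PTF and the output need not be a PTF.

Our reduction builds two explicit PTFs $f^+$ and $f^-$ from a formula with a unique satisfying assignment. It also computes a vector that is exactly the Chow vector of one of them, and which one it is depends on a chosen bit of the assignment. There are two ingredients. The first is a partial threshold function whose Chow parameters are easy to compute, apart from a single exponentially small term whose sign is the chosen bit. The second, which we call an \emph{amplifier}, allows us to change the labels on an almost constant fraction of the cube while changing the Chow vector only by a prescribed exponentially small term. For the correct choice of labels the two terms cancel, so the reduction can write down the Chow vector without knowing the bit.

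Most of the work is in the amplifier. Its cancellations have to be exact, its Chow parameters have to be computable, and its size has to be polynomial in the \emph{logarithm} of the amplification factor. We construct a quadratic amplifier directly, and then show that one extra degree allows the whole previous construction to be iterated.

\subsection{Related Work}
\label{subsec:related}

The first polynomial-time approximation scheme for $d=1$ is due to O'Donnell and Servedio \cite{OS11}. De et al.\ \cite{DDFS14}, building on work of Goldberg \cite{Goldberg06}, made its dependence on $\epsilon$ quasi-polynomial. The work closest to ours is that of Diakonikolas and Kane \cite{DK19}, described above. The lower bounds noted in \cite{DDFS14,DK19} are quasi-polynomial and come from threshold functions that need large weights \cite{Hastad94}. They concern the precision to which the parameters must be known, and do not bound the running time of an algorithm that receives them exactly. Under Gaussian and log-concave distributions, a polynomial dependence on $1/\epsilon$ is possible for every fixed degree \cite{DKS18}.

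On the side of hardness, Diakonikolas and Pavlou \cite{DP19} showed that the exact inverse problem for halfspaces is NP-hard when the input is not promised to be realizable. It is also known to be hard to recover the parameters of a graphical model from its mean parameters \cite{BGS14,Montanari15}. Neither result addresses approximate classification from a valid Chow vector. We use the old observation that a Chow parameter of an explicit threshold function can encode an NP-hard question \cite{PK90}, the standard encoding of a decision list by rapidly decreasing weights, and families of polynomials with a common linear factor, which appear in \cite{DK19} as the obstacle to a simple analysis. Our conclusion is similar in form to that of Frick and Grohe \cite{FG04}, who showed that the non-elementary constants in certain model-checking algorithms cannot be removed unless $\mathsf{P}=\NP$.

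\vspace{6pt}
\noindent\textbf{Organization.} Section~\ref{sec:prelims} sets up the problem and some elementary tools. Section~\ref{sec:amplifiers} constructs the amplifiers, and Section~\ref{sec:hardness} uses them to prove the hardness result. The theorems are proved in the main text and the lemmas in Appendix~\ref{app:proofs}.

\section{Preliminaries and Background}
\label{sec:prelims}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and use $\1(\cdot)$ for indicators. Logarithms are to base 2, and $\sgn(0)=0$. A \emph{bit} is a coordinate of $x\in\{0,1\}^n$, and probabilities over the cube refer to the uniform distribution. For $S\subseteq[n]$, let $\chi_S(x)=\prod_{i\in S}(2x_i-1)$ and $\hat f(S)=\E[f\chi_S]$. We write $f\equiv_\ell f'$ if $\hat f(S)=\hat{f'}(S)$ for all $|S|\le\ell$. A function is \emph{$\ell$-homogeneous} if its Fourier expansion is supported on sets of size exactly $\ell$.

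Fourier coefficients multiply over disjoint sets of bits. Hence, if $f,F$ depend on one set of bits and $f',F'$ on a disjoint set, and if $F$ is $i$-homogeneous and $F'$ is $j$-homogeneous, then
\begin{equation}
\label{eqn:product}
f\equiv_i F \ \text{ and }\ f'\equiv_j F' \quad\Longrightarrow\quad ff'\equiv_{i+j}FF'.
\end{equation}
We often apply this rule with $i=0$ and $F=\E[f]$.

\vspace{6pt}
\noindent\textbf{Problem Setup.} A degree-$d$ PTF is a function $f=\sgn(q)$, where $q$ is a polynomial of degree at most $d$ with no zero on $\{0,1\}^n$. Its Chow vector is $(\hat f(S))_{|S|\le d}$. The entries are multiples of $2^{-n}$, so for fixed $d$ the vector can be written exactly in $\poly(n)$ bits. A randomized algorithm \emph{solves the degree-$d$ Chow parameters problem with error $\epsilon$} if, given the exact Chow vector of any degree-$d$ PTF $f$, it outputs with probability at least $2/3$ a circuit $h:\{0,1\}^n\to\{\pm1\}$ such that $\P(h\ne f)\le\epsilon$. Nothing is required on other inputs. The degree is a constant throughout.

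\vspace{6pt}
\noindent\textbf{The Ackermann Hierarchy.} Let $A_2(k)=2^k$, and for $d\ge2$ let
\[
A_{d+1}(0)=1,\qquad A_{d+1}(k+1)=A_d(A_{d+1}(k)).
\]
The inverse functions are $\alpha_d(n)=\min\{k:A_d(k)\ge n\}$. Thus $A_3(k)$ is a tower of $k$ twos, and $\alpha_3=\log^*$.

\begin{table}[t]
\caption{The degree-$d$ Chow parameters problem. The second column gives the factor $T(\epsilon)$ in the running time $\poly(n)\,T(\epsilon)$ of earlier algorithms. The last two columns summarize Theorem~\ref{thm:main} and Corollary~\ref{cor:time}.}
\label{tab:summary}
\vspace{4pt}
\centering\small
\begin{tabular}{@{}llll@{}}
\hline
\textbf{Degree} & \textbf{Earlier algorithm} & \textbf{NP-hard error} & \textbf{$T(\epsilon)$ impossible if $\NP\ne\RP$}\\
\hline
$d=1$ & $(1/\epsilon)^{O(\log^2(1/\epsilon))}$ \cite{DDFS14} & -- & --\\[3pt]
$d=2$ & Ackermann level $O(1)$ \cite{DK19} & $n^{-\gamma}$, any $\gamma>0$ & $\poly(1/\epsilon)$\\[3pt]
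$d=3$ & Ackermann level $O(1)$ \cite{DK19} & $2^{-\log^*n-O(1)}$ & tower of height $\log(1/\epsilon)-O(1)$\\[3pt]
$d\ge3$ & Ackermann level $d+O(1)$ \cite{DK19} & $2^{-\alpha_d(n)-O(d)}$ & $A_d(\log(1/\epsilon)-O(d))$\\
\hline
\end{tabular}
\end{table}

\vspace{6pt}
\noindent\textbf{Unique Satisfiability.} The only external result used in our proofs is the theorem of Valiant and Vazirani \cite{VV86}. It gives a randomized polynomial-time map on Boolean formulas that sends unsatisfiable formulas to unsatisfiable ones, and sends a satisfiable formula, with inverse-polynomial probability, to one with exactly one satisfying assignment. Consequently, if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula, then $\NP=\RP$.

\vspace{6pt}
\noindent\textbf{Priority Lists.} For polynomials $q_1,\dots,q_r$, let $\lex(q_1,\dots,q_r)=\sum_i\Lambda^{r-i}q_i$, where $\Lambda$ is large enough that, on the whole cube,
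\begin{equation}
\label{eqn:lex}
\sgn\lex(q_1,\dots,q_r)=\sum_{i=1}^r\1(q_1=\dots=q_{i-1}=0)\,\sgn(q_i).
\end{equation}
This polynomial has degree at most $\max_i\deg q_i$, and it vanishes exactly where all the $q_i$ vanish.

\vspace{6pt}
\noindent\textbf{Trits, Ports and Boxes.} We group some of the bits into disjoint ordered pairs. A pair $(\beta,\beta')$ defines a \emph{trit} $t=\beta-\beta'$, which equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. We write $t^\circ=\beta+\beta'$. To \emph{flip} a trit is to exchange its two bits; this negates $t$ and preserves $t^\circ$. A \emph{port} is a pair $P=(t,t')$ of distinct trits, and we associate with it the two functions
\[
\bar P=\frac{t+t'}{4},\qquad \tilde P=t\cdot\1(t=t').
\]
In a tuple $\cP=(P_1,\dots,P_\ell)$ of ports, all $2\ell$ trits are required to be distinct. The product $y(\cP)=\bar P_1\cdots\bar P_\ell$ is then $\ell$-homogeneous.

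\begin{lem}[\textbf{Low-degree Part of an Odd Function}]
\label{lem:odd}
Let $T_1,\dots,T_\ell$ be disjoint sets of trits. Suppose that, for each $i$, flipping all trits of $T_i$ negates the function $\tau$. Then
\[
\tau\equiv_\ell\sum_{t_1\in T_1,\dots,t_\ell\in T_\ell}2^\ell\,\E[\tau\,t_1\cdots t_\ell]\;t_1\cdots t_\ell .
\]
In particular, for disjoint ports $P=(t,t')$ and $S=(s,s')$,
\begin{equation}
\label{eqn:ports}
\tilde P\equiv_1\bar P,\qquad\qquad \tilde S\cdot\1(t=t'=-s)\equiv_1\tfrac1{16}(\bar S-\bar P).
\end{equation}
\end{lem}

A \emph{block} is either the pair of bits of a trit or a single unpaired bit. A \emph{box} is a subset of the cube that is a Cartesian product over blocks, and a \emph{box expansion} of a function writes it as a rational linear combination of indicators of boxes. Boxes are closed under intersection. Any Fourier coefficient can be computed exactly from a box expansion in polynomial time, since for a single box it factors over the blocks.

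\section{Exact Amplifiers of Polynomial Size for a General Degree}
\label{sec:amplifiers}

Suppose that a change of labels alters the low-degree Fourier expansion of a classifier by a multiple of $y(\cP)$. We wish to cancel this effect by a second change elsewhere on the cube, leaving only a far smaller multiple of some $y(\cP')$. The polynomials that make the second change must vanish on a large set, so that the first change survives there.

\vspace{6pt}
\noindent\textbf{Amplifiers.} Let $\cP$ be a tuple of $\ell$ ports, and let $k,a,g\ge0$ be integers. An \emph{$(\ell,k,a,g)$-amplifier with input $\cP$} uses the bits of $\cP$ and some new bits. It consists of two polynomials $q^+,q^-$ of degree at most $\ell$ in these bits, $k$ new trits called \emph{gates}, and an \emph{output} tuple $\cP'$ of $\ell$ ports formed from its trits, such that:
\begin{enumerate}
\item[(i)] each of $q^+$ and $q^-$ vanishes exactly where all $k$ gates are zero;
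\item[(ii)] $\frac12(\sgn q^+-\sgn q^-)\equiv_\ell 2^{-a}\big(2^{-g}y(\cP')-y(\cP)\big)$.
\end{enumerate}
Thus an amplifier leaves a $2^{-k}$ fraction of the cube untouched, and shrinks an effect of size $2^{-a}$ by the factor $2^g$. An amplifier always comes with box expansions of $\sgn q^+$ and $\sgn q^-$. Its \emph{size} is the number of its bits plus the number of terms in these expansions. When we combine amplifiers, the new bits of each are disjoint from all bits introduced earlier.

The amplification that we can achieve is described by functions $B_2,B_3,\dots$, defined by $B_\ell(0)=1$ and
\[
B_2(k+1)=B_2(k)+1+\Big\lfloor\frac{B_2(k)+1}{13}\Big\rfloor,\qquad\qquad B_{\ell+1}(k+1)=B_\ell(B_{\ell+1}(k)).
\]

\begin{thm}[\textbf{Efficient Construction of Amplifiers}]
\label{thm:amplifier}
Fix $\ell\ge2$. For all integers $k,g\ge0$ with $k+g+1\le B_\ell(k)$, an $(\ell,k,k+4,g)$-amplifier with any given input can be constructed in time polynomial in $k+g+1$.
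\end{thm}

The proof rests on four lemmas. The first shows that $B_\ell$ grows at least as fast as the $\ell$-th Ackermann function, up to constants. The second gives a quadratic amplifier with one gate. The third places one amplifier on top of another, and the fourth replaces any number of gates by a single gate at the cost of one degree.

\begin{lem}[\textbf{Growth of $B_\ell$}]
\label{lem:growth}
Each $B_\ell$ is strictly increasing, and so $B_\ell(k)\ge k+1$. Moreover, for all $k\ge0$, we have $B_2(k)\ge2^{k/10}$, and $B_\ell(k+39)\ge A_\ell(k)$ for $\ell\ge3$.
\end{lem}

\begin{lem}[\textbf{A Quadratic Amplifier with One Gate}]
\label{lem:base}
If $a\ge13g+3$, then a $(2,1,a,g)$-amplifier of size $O(a^2)$ with any given input can be constructed in time $\poly(a)$.
\end{lem}

\begin{lem}[\textbf{Stacking Amplifiers}]
\label{lem:stack}
Given an $(\ell,k,a,g)$-amplifier with input $\cP$ and output $\cP'$, and an $(\ell,1,a+g+1,g')$-amplifier with input $\cP'$, one can construct in polynomial time an $(\ell,k+1,a+1,g+g')$-amplifier with input $\cP$. Its size is at most the sum of the two sizes.
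\end{lem}

\begin{lem}[\textbf{Trading Gates for Degree}]
\label{lem:lift}
Given an $(\ell,k,k+4,g)$-amplifier of size $Z$ with input $(P_1,\dots,P_\ell)$, and a port $P_0$ disjoint from its bits, one can construct in polynomial time an $(\ell+1,1,k+4,g)$-amplifier with input $(P_0,P_1,\dots,P_\ell)$. Its size is at most $2Z+O_\ell(1)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:amplifier}]
We use induction on $\ell$ and, for fixed $\ell$, on $k$. If $k=0$, then $g=0$, and we take $q^+=q^-=0$ and $\cP'=\cP$. For $k\ge1$, set
\[
g_0=\min\{g,\ B_\ell(k-1)-k\},\qquad g_1=g-g_0,\qquad K=k+g_0 .
\]
By Lemma~\ref{lem:growth}, $g_0\ge0$. The induction on $k$ gives an $(\ell,k-1,k+3,g_0)$-amplifier. By Lemma~\ref{lem:stack}, it remains to construct an $(\ell,1,K+4,g_1)$-amplifier on its output. Observe that
\begin{equation}
\label{eqn:cases}
\text{either}\quad g_1=0,\qquad\text{or}\quad K=B_\ell(k-1)\ \text{ and }\ K+g_1+1\le B_\ell(k).
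\end{equation}
If $\ell=2$, both cases of \eqref{eqn:cases} give $g_1\le(K+1)/13$. Hence $K+4\ge13g_1+3$, and Lemma~\ref{lem:base} applies. If $\ell\ge3$, both cases give $K+g_1+1\le B_{\ell-1}(K)$. The induction on $\ell$ then gives an $(\ell-1,K,K+4,g_1)$-amplifier on the last $\ell-1$ ports of the output, and we apply Lemma~\ref{lem:lift} with the remaining port as $P_0$.

To bound the size, let $Z_\ell(M)$ be the largest size produced when $k+g+1\le M$. The construction stacks $k\le M$ amplifiers with one gate each, and the parameters of each satisfy $K+g_1+1\le M$. Therefore $Z_2(M)=O(M^3)$ and $Z_\ell(M)\le M\big(2Z_{\ell-1}(M)+O_\ell(1)\big)$. The size is thus polynomial in $M$ for fixed $\ell$, and the same count bounds the running time.
\end{proof}

\begin{rem}[\textbf{Why exactness and size matter}]
Two distant classifiers with nearby Chow vectors defeat only those algorithms that read few digits of their input. An exact Chow vector always distinguishes them, and has only polynomially many digits. To obtain a lower bound on running time, we will match the residual term in (ii) exactly against a term contributed by a few points of a large cube. This is why we need every value of $g$ up to the maximum, with size polynomial in $g$ rather than in $2^g$.
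\end{rem}

\section{Hardness of Approximate Reconstruction Based on a Reduction from Unique Satisfiability}
\label{sec:hardness}

We now use the amplifiers to prove our main result.

\begin{thm}[\textbf{Hardness of the Degree-$d$ Chow Parameters Problem with Exact Input}]
\label{thm:main}
Suppose that $\NP\ne\RP$. Then no randomized polynomial-time algorithm solves the degree-$d$ Chow parameters problem
\begin{enumerate}
\item[(a)] with error $n^{-\gamma}$, for $d=2$ and any fixed $\gamma>0$;
\item[(b)] with error $2^{-\alpha_d(n)-3d-49}$, for any fixed $d\ge3$.
\end{enumerate}
\end{thm}

We describe the reduction first, and then state two lemmas about it.

\vspace{6pt}
\noindent\textbf{From a formula to linear equations.} Write the formula using binary AND gates and NOT gates. Introduce a $\pm1$-valued variable for every input and every gate, a helper variable for every AND gate, and a reference variable $X_0$. Call these variables $X_0,\dots,X_m$. We impose the equations
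\[
\begin{array}{ll}
X_u+X_v-2X_w-X_{w'}-X_0=0 & \text{for each gate $w=u\wedge v$ with helper $w'$},\\[2pt]
X_u+X_w=0 & \text{for each gate $w=\neg u$},\\[2pt]
X_w-X_0=0 & \text{for the output $w$}.
\end{array}
\]
Denote their left-hand sides by $\Phi_1,\dots,\Phi_J$. When $X_0=1$ and $+1$ is read as true, the first equation says that $X_w$ is the AND, and $X_{w'}$ the XOR, of $X_u$ and $X_v$. The equations are homogeneous, so if the formula has a unique satisfying assignment, the system has exactly two solutions $\pm X^*$. We fix an input $i$ of the formula and aim to determine its value $b^*=X_0^*X_i^*$.

\vspace{6pt}
\noindent\textbf{The region that displays the answer.} Set
\[
N=m+9+4J,\qquad k=\min\{k':B_d(k')\ge N-12\},\qquad g=N-13-k .
\]
Lemma~\ref{lem:growth} gives $g\ge0$. Take ports $R_r=(z_r,z_r')$ for $r\in[d]$, and let $\cR=(R_1,\dots,R_d)$. Theorem~\ref{thm:amplifier} provides a $(d,k,k+4,g)$-amplifier $q^\pm$ with input $\cR$. Let its output be $\cP=(P_1,\dots,P_d)$, where $P_r=(t_r,t_r')$. With four new bits $\zeta_1,\dots,\zeta_4$, define for $b\in\{\pm1\}$
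\[
p^b=\lex\big(\zeta_1+\dots+\zeta_4,\ \ z_1-z_1',\ \dots,\ z_d-z_d',\ \ b\,z_1\cdots z_d,\ \ 1\big).
\]

\vspace{6pt}
\noindent\textbf{The regions that encode the equations.} Represent each $X_u$ as $2\beta_u-1$ for a new bit $\beta_u$. For each $c\in[J]$, take four new bits $e_{c,0},\dots,e_{c,3}$, and set
\[
D_c=\Phi_c-(e_{c,0}+2e_{c,1}+4e_{c,2}-8e_{c,3}),\qquad\qquad V=\sum_{c=1}^J\sum_{r=0}^3e_{c,r}.
\]
Since $|\Phi_c|\le6$, for each $X$ there is exactly one setting of these four bits with $D_c=0$. This setting is all zero precisely when $\Phi_c=0$.

Let $(\sigma_j,\sigma_j')$, for $j\in[4]$, list the elements of $\{\pm1\}^2$. Take new trits $s_1,\dots,s_4$ and new bits $\omega_1,\omega_2,\omega_3$. Put $U_j=\sum_{r\le4-j}\omega_r$ and $w=t_3\cdots t_d$, where $w=1$ if $d=2$. Define
\begin{align*}
L_j&=\lex\big(t_1-\sigma_jX_0,\ \ t_1'-\sigma_jX_0,\ \ t_2-\sigma_j'X_i,\ \ t_2'-\sigma_j'X_i,\ \ D_1,\dots,D_J,\ \ V\big),\\
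Q_j&=s_j\cdot\lex\big(U_j,\ \ t_3-t_3',\ \dots,\ t_d-t_d',\ \ wL_j,\ \ -\sigma_j\sigma_j's_jw,\ \ 1\big).
\end{align*}
Each $L_j$ is affine. Each $Q_j$ has degree at most $d$ and vanishes exactly where $s_j=0$.

\vspace{6pt}
\noindent\textbf{The two candidates.} For $b\in\{\pm1\}$, let
\[
f^b=\sgn\lex(Q_1,Q_2,Q_3,Q_4,q^b,p^b).
\]
Since $p^b$ has no zero, $f^b$ is a degree-$d$ PTF. The number $n$ of bits satisfies $N\le n\le\poly(N)$.

Let $\Omega$ be the event that $s_1,\dots,s_4$, the $k$ gates and $\zeta_1,\dots,\zeta_4$ are all zero, and that $z_r=z_r'\ne0$ for all $r\in[d]$. These conditions involve disjoint sets of bits, so it is easy to sample from $\Omega$, and
\begin{equation}
\label{eqn:readout}
\P(\Omega)=2^{-k-3d-8},\qquad\qquad f^b=b\,z_1\cdots z_d\quad\text{on }\Omega .
\end{equation}

Finally, we define the function whose Fourier coefficients the reduction will compute. Let $f_0^b$ be defined like $f^b$, but with the last entry $V$ of every $L_j$ replaced by the constant 1. Set
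\begin{gather*}
I_j=\1(s_1=\dots=s_{j-1}=0,\ U_j=0),\qquad W=\tilde P_3\cdots\tilde P_d,\qquad \rho=2^{-m-8}\,\1(V=0),\\
\Gamma_j=I_j\,(s_j+\sigma_j\sigma_j's_j^2)\,W\rho,\qquad\qquad F=\tfrac12(f_0^++f_0^-)-\sum_{j=1}^4\Gamma_j ,
\end{gather*}
where $W=1$ if $d=2$. The function $F$ need not be Boolean. The next lemma shows that it nevertheless has the Chow vector of the correct candidate, and the one after it shows that this vector is easy to compute.

\begin{lem}[\textbf{Chow Parameters of the Two Candidates}]
\label{lem:candidates}
If the system has exactly two solutions $\pm X^*$, then for $b\in\{\pm1\}$,
\[
f^b\equiv_d F+2^{5-N}(b-b^*)\,y(\cP).
\]
\end{lem}

\begin{lem}[\textbf{Exact Computation of the Input Vector}]
\label{lem:compute}
The vector $(\hat F(S))_{|S|\le d}$ can be computed exactly from the formula and the index $i$ in deterministic polynomial time.
\end{lem}

\begin{algorithm}[t]
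\caption{Finding a Unique Satisfying Assignment Using Reconstruction from Chow Parameters.}
\label{algo:reduction}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a formula, and an algorithm $\cA$ for the degree-$d$ Chow parameters problem
\STATE Form the equations $\Phi_1,\dots,\Phi_J$
\FOR{each input $i$ of the formula}
\STATE Compute $v=(\hat F(S))_{|S|\le d}$ for this $i$
\FOR{$O(\log N)$ independent repetitions}
\STATE Let $h=\cA(v)$, and draw 100 independent uniform points of $\Omega$
\STATE Record the majority value of $h\cdot z_1\cdots z_d$ on these points
\ENDFOR
\STATE Set input $i$ to true if most of the recorded values are $+1$, and to false otherwise
\ENDFOR
\STATE \textbf{Output:} the resulting assignment
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cA$ be an algorithm of the kind described in the theorem, and run Algorithm~\ref{algo:reduction} on a uniquely satisfiable formula. By Lemma~\ref{lem:compute}, this takes polynomial time. By Lemma~\ref{lem:candidates}, the vector $v$ is the exact Chow vector of the PTF $f^{b^*}$, so it is a valid input to $\cA$.

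We check that the error guaranteed by $\cA$ is at most $\P(\Omega)/4=2^{-k-3d-10}$. For $d\ge3$, Lemma~\ref{lem:growth} gives $k\le\alpha_d(N)+39\le\alpha_d(n)+39$, and hence
\[
2^{-\alpha_d(n)-3d-49}\le2^{-k-3d-10}.
\]
For $d=2$, the same lemma gives $k\le10\log N+1$, and hence
\begin{equation}
\label{eqn:quadratic}
\P(\Omega)/4\ \ge\ 2^{-17}N^{-10}.
\end{equation}
In this case we add irrelevant bits until $n^{-\gamma}\le2^{-17}N^{-10}$. This extends $v$ by zeros and keeps $n$ polynomial in $N$.

It now follows from \eqref{eqn:readout} that, whenever $\cA$ succeeds, $h\cdot z_1\cdots z_d=b^*$ on at least three quarters of $\Omega$. By Hoeffding's inequality, each recorded value equals $b^*$ with probability at least $\frac23(1-e^{-12.5})>0.6$. With $O(\log N)$ repetitions, all inputs of the formula are therefore set correctly with probability at least $2/3$. On an arbitrary formula, we stop $\cA$ at its time bound and test the assignment that is output. The theorem of Valiant and Vazirani then gives $\NP=\RP$.
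\end{proof}

\subsection{Consequences for the running time of approximation schemes}

We next restate the result for algorithms that take $\epsilon$ as a parameter.

\begin{cor}[\textbf{Necessity of an Ackermann-type Dependence on the Error}]
\label{cor:time}
Suppose that the degree-$d$ Chow parameters problem can be solved with any given error $\epsilon$ in randomized time $\poly(n)\,T(\epsilon)$.
\begin{enumerate}
\item[(a)] Let $d=2$. If $T(\epsilon)=\poly(1/\epsilon)$, then $\NP=\RP$. If $T(\epsilon)=\exp\big((1/\epsilon)^{o(1)}\big)$, and in particular if $T$ is quasi-polynomial, then satisfiability of formulas of length $M$ can be decided in randomized time $\exp(M^{o(1)})$.
\item[(b)] Let $d\ge3$. If $T(\epsilon)\le A_d\big(\lfloor\log(1/\epsilon)\rfloor-3d-50\big)^{O(1)}$ for all small $\epsilon$, then $\NP=\RP$.
\end{enumerate}
Hence, unless $\NP=\RP$, no elementary function of $1/\epsilon$ bounds $T$ for $d=3$, and no single primitive recursive function of $1/\epsilon$ does so for all $d$.
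\end{cor}

\begin{proof}
For (a), run Algorithm~\ref{algo:reduction} with $\epsilon=2^{-17}N^{-10}$, which suffices by \eqref{eqn:quadratic}. After the Valiant--Vazirani map we have $N=\poly(M)$, and both claims follow. For (b), take $\epsilon=2^{-\alpha_d(n)-3d-49}$. Then $T(\epsilon)\le A_d(\alpha_d(n)-1)^{O(1)}\le n^{O(1)}$ for large $n$, and Theorem~\ref{thm:main} applies. Finally, the bound in (b) eventually exceeds every elementary function of $1/\epsilon$ when $d=3$, and any given primitive recursive function when $d$ is large enough.
\end{proof}

\begin{rem}[\textbf{Two known candidates suffice}]
The construction of $f^+$ and $f^-$ does not use the satisfying assignment. The problem therefore remains hard if the algorithm is shown two explicit PTFs and is promised that its input is the Chow vector of one of them.
\end{rem}

\begin{rem}[\textbf{Examples versus moments}]
From labeled examples, degree-$d$ PTFs can be learned in time $\poly(n^d,1/\epsilon)$ by linear programming \cite{BEHW89}. The Chow vector determines the joint distribution of the label and any $d$ coordinates, which is all that unlimited data can reveal in the $d$-restricted-focus-of-attention model \cite{BD98}. Thus replacing the examples by these marginals preserves the target exactly, but raises the cost of learning from polynomial in $1/\epsilon$ to Ackermann-type, unless $\NP=\RP$.
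\end{rem}

\begin{rem}[\textbf{Tightness and scope}]
Corollary~\ref{cor:time} gives a lower bound at level $d$ of the Ackermann hierarchy, and the algorithm of \cite{DK19} lies at level $d+O(1)$. The two agree up to an additive constant in the level. Our argument does not apply to $d=1$, or to algorithms that also receive Fourier coefficients of degree greater than $d$.
\end{rem}

\section{Conclusion}
We have shown that, for every degree $d\ge2$, it is NP-hard under randomized reductions to approximately reconstruct a polynomial threshold function from its exact Chow parameters. For $d\ge3$, the hardness holds at an error that tends to zero at an inverse-Ackermann rate. The Ackermann-type running time of the known approximation scheme is therefore a feature of the problem itself, unless $\NP=\RP$. It would be interesting to know whether a constant number of additional Fourier levels makes the problem easier, and whether the reduction can be made deterministic.

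\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:odd}}
\begin{proof}
Flipping trits preserves the uniform distribution. Hence $\tau$ is orthogonal to every function that is invariant under flipping some $T_i$. In particular, a set $S$ with $|S|\le\ell$ and $\hat\tau(S)\ne0$ consists of exactly one bit from each $T_i$.

For a trit $t=\beta-\beta'$, we have
\[
2\beta-1=t+(t^\circ-1),\qquad\qquad 2\beta'-1=-t+(t^\circ-1).
\]
Let $S$ consist of one bit from each of $t_1\in T_1,\dots,t_\ell\in T_\ell$, and expand $\chi_S$ using these identities. Every term containing a factor $t_i^\circ-1$ is invariant under flipping $T_i$. Thus $\hat\tau(S)=\pm\E[\tau\,t_1\cdots t_\ell]$, with one minus sign for each trit whose second bit is in $S$. We sum over the $2^\ell$ choices of bits and use $(2\beta-1)-(2\beta'-1)=2t$ to obtain the first claim.

For \eqref{eqn:ports}, take $\ell=1$. We have $\E[\tilde Pt]=\E[\tilde Pt']=2\cdot4^{-2}$, so $\tilde P\equiv_1(t+t')/4$. The second function equals $s$ on the event $s=s'=-t=-t'\ne0$, which has probability $2\cdot4^{-4}$, and it is zero elsewhere. Its part of degree at most one is therefore $(s+s'-t-t')/64=(\bar S-\bar P)/16$.
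\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}
\begin{proof}
The function $B_2$ is strictly increasing by definition. If $B_\ell$ is strictly increasing, then $B_\ell(x)\ge x+1$, and so $B_{\ell+1}$ is strictly increasing too. Next, $B_2(k+1)\ge\frac{14}{13}B_2(k)$ and $(14/13)^{10}>2$, which gives $B_2(k)\ge2^{k/10}$.

We now show by induction on $\ell\ge2$ that
\begin{equation}
\label{eqn:forty}
B_\ell(40k)\ge40A_\ell(k)\qquad\text{for all }k\ge1 .
\end{equation}
For $\ell=2$, we have $B_2(40k)\ge2^{4k-1}B_2(10)\ge11\cdot2^{4k-1}\ge40\cdot2^k$. Suppose that \eqref{eqn:forty} holds for $\ell$. We claim that $B_{\ell+1}(k+39)\ge40A_{\ell+1}(k)$ for all $k\ge0$. This is true for $k=0$, and if it is true for $k$, then
\[
B_{\ell+1}(k+40)\ \ge\ B_\ell\big(40A_{\ell+1}(k)\big)\ \ge\ 40A_\ell\big(A_{\ell+1}(k)\big)\ =\ 40A_{\ell+1}(k+1).
\]
The claim gives the last assertion of the lemma for $\ell+1$. It also gives \eqref{eqn:forty} for $\ell+1$, since $40k\ge k+39$ when $k\ge1$.
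\end{proof}

\subsection{Proof of Lemma~\ref{lem:base}}
\begin{proof}
We write down affine equations whose solutions fall into $4g+1$ families of prescribed sizes. The polynomials $q^+$ and $q^-$ will differ in sign only on these solutions, and the contributions of the families will telescope.

\vspace{4pt}
\noindent\emph{Variables.} Let the input ports be $(t,t')$ and $(u_{0,1},u_{0,2})$. For $c\in\{1,2\}$, introduce new trits $u_{r,c}$ for $1\le r\le g$ and $v_{r,c}$ for $0\le r<g$. We call the $4g+2$ trits $u_{r,c}$ and $v_{r,c}$ the \emph{data trits}. Also introduce a gate $s$, trits $\pi_1,\dots,\pi_g$, bits $\xi_0,\dots,\xi_{4g}$, and $a-13g-3$ \emph{spare} bits. The total number of bits is
\[
\nu=2\big(3+(4g+2)+g\big)+(4g+1)+(a-13g-3)=a+g+8 .
\]
The output ports are $(s,t')$ and $(u_{g,1},u_{g,2})$.

\vspace{4pt}
\noindent\emph{Patterns.} Define linear forms $M_0,\dots,M_{4g}$ in the data trits, with exponents $\mu_0,\dots,\mu_{4g}$, as follows. The first is $M_0=u_{0,1}+u_{0,2}$, with $\mu_0=g$. The others are
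\[
v_{r,c}-u_{r,c}\qquad\text{and}\qquad u_{r+1,c}-u_{r,c}-v_{r,c}\qquad\quad(0\le r<g,\ c\in\{1,2\}),
\]
each with exponent $g-1-r$. Then
\begin{equation}
\label{eqn:telescope}
\sum_{j\ge1}2^{\mu_j}M_j=\sum_{c=1}^2\sum_{r=0}^{g-1}2^{g-1-r}(u_{r+1,c}-2u_{r,c})=(u_{g,1}+u_{g,2})-2^gM_0 .
\end{equation}
Let $m_j$ be the coefficient vector of $M_j$, and write $m_j(z)\in\{0,\pm1\}$ for its entry at the data trit $z$. The linear form
\[
\lambda=\sum_{c=1}^2\Big(\sum_{r=0}^g4^ru_{r,c}+2\sum_{r=0}^{g-1}4^rv_{r,c}\Big)
\]
takes the value 2 at $m_0$, and the value $4^r$ at each pattern with index $r$. In particular, $\lambda(m_j)>0$ for all $j$.

\vspace{4pt}
\noindent\emph{Equations.} Consider the following equations, all affine in the bits, in the order shown:
\begin{enumerate}
\item[(E1)] $\xi_0+\dots+\xi_{4g}=1$;
\item[(E2)] $t^\circ=\xi_0$, \ $(t')^\circ=1-\xi_0$, \ and $z^\circ=\sum_j|m_j(z)|\,\xi_j$ for each data trit $z$;
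\item[(E3)] $\pi_r=\sum_{j:\,\mu_j<r}\xi_j$ for each $r\in[g]$, and each spare bit equals 0;
\item[(E4)] $s=t'-t$, \ and \ $\sum_{r=0}^g2^r(u_{r,1}-u_{r,2})+\sum_{r=0}^{g-1}2^r(v_{r,1}-v_{r,2})=0$.
\end{enumerate}
We list their solutions. By (E1), exactly one $\xi_j$ equals 1. By (E2), a data trit is $\pm1$ if it occurs in $M_j$, and otherwise both of its bits are zero. The second equation of (E4) then forces the vector of data trits to be $\delta'm_j$ for a sign $\delta'$, and both signs are allowed. Indeed, this equation relates either two trits with weights of equal magnitude, or three trits with weights of magnitudes $2^{r+1},2^r,2^r$. Similarly, (E2) and the first equation of (E4) give, for an arbitrary sign $\delta$,
\[
(s,t,t')=\delta\,(1,-1,0)\ \text{ if }j=0,\qquad\qquad(s,t,t')=\delta\,(1,0,1)\ \text{ if }j\ge1,
\]
where both bits of the zero trit are zero. Finally, (E3) makes $\pi_r=0$ for $r\le\mu_j$, which allows two settings of its bits, and $\pi_r=1$ otherwise, which allows one. Each triple $(j,\delta,\delta')$ therefore accounts for exactly $2^{\mu_j}$ solutions, and there are no others.

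\vspace{4pt}
\noindent\emph{The amplifier.} Let $G_1,\dots,G_R$ be the differences between the two sides of the equations, in order, and set
\[
q^b=s\cdot\lex(G_1,\dots,G_R,\ b\lambda,\ 1),\qquad b\in\{\pm1\}.
\]
These polynomials are quadratic and vanish exactly where $s=0$. The function $\tau=\frac12(\sgn q^+-\sgn q^-)$ is zero off the solution set, and equals $s\cdot\sgn\lambda=\delta\delta'$ on it. It is negated by flipping $\{s,t,t'\}$, and also by flipping the data trits. Each solution has probability $2^{-\nu}$, and there are four choices of $(\delta,\delta')$. Lemma~\ref{lem:odd} and \eqref{eqn:telescope} therefore give
\begin{align*}
\tau&\equiv_2 2^{4-\nu}\Big[2^g(s-t)M_0+(s+t')\sum_{j\ge1}2^{\mu_j}M_j\Big]\\
&=2^{4-\nu}\Big[(s+t')(u_{g,1}+u_{g,2})-2^g(t+t')(u_{0,1}+u_{0,2})\Big]\\
&=2^{8-\nu}\big(y(\cP')-2^gy(\cP)\big)\ =\ 2^{-a}\big(2^{-g}y(\cP')-y(\cP)\big).
\end{align*}

\vspace{4pt}
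\noindent\emph{Box expansions.} Expand $\sgn q^b$ using \eqref{eqn:lex}. The first entry contributes
\[
\sgn G_1=1-2\cdot\1(\xi=0)-\sum_j\1(\xi\text{ is the $j$-th unit vector}).
\]
All later terms vanish unless $\xi$ is one of the $4g+1$ unit vectors. Once this vector is fixed, each equation in (E2) and (E3) involves a single block, so its term needs at most two boxes. On the box where all of these equations hold, the remaining entries depend only on $s,t,t'$ and at most three data trits. Multiplication by $s$ at most doubles the number of boxes. We obtain $O((g+1)\nu)=O(a^2)$ boxes, which can be listed in polynomial time.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stack}}
\begin{proof}
Let $q_1^\pm$ be the first amplifier. Let $q_2^\pm$ be the second, with gate $s$ and output $\cP''$. Write $\tau_r=\frac12(\sgn q_r^+-\sgn q_r^-)$, and set $q^b=\lex(q_2^b,q_1^b)$. This polynomial vanishes exactly where $s$ and the $k$ gates of the first amplifier are all zero, and
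\[
\sgn q^b=\sgn q_2^b+\1(s=0)\,\sgn q_1^b .
\]
This identity gives the box expansions and the bound on the size. Since $\tau_1$ does not depend on the bits of $s$, the rule \eqref{eqn:product} yields
\begin{align*}
\tau_2+\1(s=0)\,\tau_1&\equiv_\ell2^{-a-g-1}\big(2^{-g'}y(\cP'')-y(\cP')\big)+2^{-a-1}\big(2^{-g}y(\cP')-y(\cP)\big)\\
&=2^{-a-1}\big(2^{-g-g'}y(\cP'')-y(\cP)\big),
\end{align*}
which is condition (ii) with output $\cP''$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lift}}
\begin{proof}
Write $P_r=(t_r,t_r')$ and $\cP=(P_1,\dots,P_\ell)$. Let $q^\pm$ be the given amplifier, $\cP'$ its output, and $\tau=\frac12(\sgn q^+-\sgn q^-)$. Let $I$ be the indicator that its $k$ gates are all zero. Take a new port $S=(s,s')$, and define
\[
q_{\mathrm{new}}^b=s\cdot\lex\big(s-s',\ \ q^b,\ \ t_0+s,\ \ t_0'+s,\ \ t_1-t_1',\ \dots,\ t_\ell-t_\ell',\ \ b\,t_1\cdots t_\ell,\ \ 1\big).
\]
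This polynomial has degree at most $\ell+1$ and vanishes exactly where $s=0$. We take $s$ as the only gate and $(S,\cP')$ as the output. By \eqref{eqn:lex},
\[
\tfrac12\big(\sgn q_{\mathrm{new}}^+-\sgn q_{\mathrm{new}}^-\big)=\tilde S\,\tau+I\cdot\big[\tilde S\cdot\1(t_0=t_0'=-s)\big]\cdot\tilde P_1\cdots\tilde P_\ell .
\]
In each of the two products, the displayed factors depend on disjoint sets of bits. Using \eqref{eqn:product}, \eqref{eqn:ports} and $\E[I]=2^{-k}$, the part of degree at most $\ell+1$ is
\[
2^{-k-4}\,\bar S\,\big(2^{-g}y(\cP')-y(\cP)\big)+2^{-k-4}(\bar S-\bar P_0)\,y(\cP)=2^{-k-4}\big(2^{-g}\,\bar S\,y(\cP')-\bar P_0\,y(\cP)\big),
\]
as required. Finally,
\[
\sgn q_{\mathrm{new}}^b=s\cdot\sgn(s-s')+\tilde S\cdot\sgn q^b+I\cdot\phi^b,
\]
where $\phi^b$ is an explicit function of $2\ell+4$ trits. The function $\tilde S$ is a difference of two box indicators, and $I$ is a box indicator. This gives box expansions within the stated size.
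\end{proof}

\subsection{Proof of Lemma~\ref{lem:candidates}}
\begin{proof}
We compute separately the effect of the sign $b$ and the effect of the two solutions.

\vspace{4pt}
\noindent\emph{The effect of $b$.} The functions $f_0^+$ and $f_0^-$ agree unless $s_1=\dots=s_4=0$. Let $I$ be the indicator that the $k$ gates are all zero. By \eqref{eqn:lex},
\[
\tfrac12(f_0^+-f_0^-)=\1(s_1=\dots=s_4=0)\Big[\tfrac12(\sgn q^+-\sgn q^-)+I\cdot\1(\zeta=0)\cdot\tilde R_1\cdots\tilde R_d\Big].
\]
By condition (ii), \eqref{eqn:product} and \eqref{eqn:ports}, the part of degree at most $d$ of the bracket is
\[
2^{-k-4}\big(2^{-g}y(\cP)-y(\cR)\big)+2^{-k-4}y(\cR)=2^{-k-g-4}y(\cP).
\]
The bracket does not depend on $s_1,\dots,s_4$, and $k+g+8=N-5$. Therefore
\begin{equation}
\label{eqn:effect-b}
f_0^b\equiv_d\tfrac12(f_0^++f_0^-)+2^{5-N}\,b\,y(\cP).
\end{equation}

\vspace{4pt}
\noindent\emph{The effect of the solutions.} Since $V\ge0$, replacing $V$ by 1 changes $\s gn L_j$ only where $L_j=0$, and it changes it to $+1$ there. Hence $f^b$ and $f_0^b$ can differ only at points where, for some $j$, we have $I_j=1$, $s_j\ne0$, $W\ne0$ and $L_j=0$. At such a point, $f_0^b=s_jW$ and $f^b=-\sigma_j\sigma_j's_j^2W$. Thus
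\begin{equation}
\label{eqn:difference}
f^b-f_0^b=-\sum_{j=1}^4I_j\,(s_j+\sigma_j\sigma_j's_j^2)\,W\,\1(L_j=0).
\end{equation}
The condition $L_j=0$ says that $V=0$, that $X=\pm X^*$, and that $t_1=t_1'=\sigma_jX_0$ and $t_2=t_2'=\sigma_j'X_i$. Let $C$ be the set of the $m+9$ bits of $X$, $P_1$ and $P_2$. On $C$, the condition allows exactly two settings, and they are complementary. Let $\theta^j\in\{\pm1\}^C$ list the values of the characters $\chi_{\{u\}}$, $u\in C$, at the setting with $X=X^*$. The Fourier expansion of the indicator of two complementary points gives
\[
\1(L_j=0)=\rho\sum_{\substack{S\subseteq C\\|S|\text{ even}}}\Big(\prod_{u\in S}\theta_u^j\Big)\chi_S .
\]
The term with $S=\emptyset$ in this sum is 1. Let $H_j$ be the sum of the terms with $|S|=2$.

The functions $I_j$, $s_j$, $W$ and $\rho$ depend on pairwise disjoint sets of bits, all disjoint from $C$. Moreover, $W\equiv_{d-2}\bar P_3\cdots\bar P_d$. Consequently, the terms with $|S|\ge4$ contribute to \eqref{eqn:difference} only in degrees above $d$, and
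\[
f^b-f_0^b\equiv_d-\sum_{j=1}^4\Gamma_j-\sum_{j=1}^4\Gamma_jH_j .
\]
We have $\E[I_j]=2^{-(j-1)}2^{-(4-j)}=\frac18$, $\E[s_j+\sigma_j\sigma_j's_j^2]=\frac12\sigma_j\sigma_j'$ and $\E[\rho]=2^{1-N}$. So \eqref{eqn:product} gives
\[
\sum_{j=1}^4\Gamma_jH_j\equiv_d2^{-N-3}\,\bar P_3\cdots\bar P_d\sum_{j=1}^4\sigma_j\sigma_j'H_j .
\]

It remains to evaluate the last sum. On the bits of $X$, the vector $\theta^j$ does not depend on $j$. On the two bits of each trit of $P_1$ it equals $\sigma_jX_0^*\cdot(1,-1)$, and on those of each trit of $P_2$ it equals $\sigma_j'X_i^*\cdot(1,-1)$. Hence $\sum_j\sigma_j\sigma_j'\theta_u^j\theta_v^j=0$ unless one of $u,v$ belongs to $P_1$ and the other to $P_2$. The surviving terms add up to
\[
\sum_{j=1}^4\sigma_j\sigma_j'H_j=4X_0^*X_i^*\,(2t_1+2t_1')(2t_2+2t_2')=2^8\,b^*\,\bar P_1\bar P_2 .
\]
We conclude that $f^b-f_0^b\equiv_d-\sum_j\Gamma_j-2^{5-N}b^*y(\cP)$. Adding \eqref{eqn:effect-b} proves the lemma.
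\end{proof}

\subsection{Proof of Lemma~\ref{lem:compute}}
\begin{proof}
The integer $k$ can be found in polynomial time by evaluating the recursion for $B_d$ with all values capped at $N$. Since $k+g<N$, Theorem~\ref{thm:amplifier} constructs the amplifier in polynomial time.

Let $L_j^0$ and $Q_j^0$ be $L_j$ and $Q_j$ with $V$ replaced by 1, and let $I$ be the indicator that the gates are all zero. Then
\[
f_0^b=\sum_{j=1}^4\1(s_1=\dots=s_{j-1}=0)\,\sgn Q_j^0\ +\ \1(s_1=\dots=s_4=0)\big(\sgn q^b+I\cdot\sgn p^b\big).
\]
The last term has a box expansion of polynomial size, because $\sgn q^b$ has one and $p^b$ depends on $O(d)$ bits. Each $\Gamma_j$ has a box expansion with $O_d(1)$ terms. The Fourier coefficients of these functions can therefore be computed exactly.

For the sum over $j$, note that $\sgn Q_j^0=\phi_j+\psi_j\sgn L_j^0$, where $\phi_j$ and $\psi_j$ are explicit functions of $O(d)$ bits. Expand $\sgn L_j^0$ using \eqref{eqn:lex}, and recall that each $D_c$ involves at most nine bits. For $|S|\le d$, the coefficient at $S$ of the sum over $j$ is then a sum of $O(J)$ expectations of the form
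\[
\E\Big[\phi\cdot\prod_{c\in K}\1(D_c=0)\Big],
\]
where $K\subseteq[J]$, and $\phi$ is an explicit function of $O(d)$ bits that includes the factor $\chi_S$.

Suppose that $c\in K$ and that $\phi$ involves none of $e_{c,0},\dots,e_{c,3}$. These four bits then occur only in the factor $\1(D_c=0)$, and averaging over them replaces this factor by $1/16$, whatever the value of $X$. After doing this for every such $c$, only $O(d)$ factors remain. The resulting expectation is over $O(d)$ bits, and we compute it exactly by enumeration. There are at most $(n+1)^d$ sets $S$, so the total time is polynomial.
\end{proof}

\end{document}
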